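# ANARCHIC FEDERATED BILEVEL OPTIMIZATION: A COUNTEREXAMPLE AND A SHORT PROOF OF THE CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anarchic Federated Bilevel Optimization (AFBO) lets clients contribute to both loops of a bilevel method at their own pace. Its main theorem claims an $\mathcal O(1/\sqrt{mT})$ rate for $m$ heterogeneous clients and $T$ rounds. We show that this theorem is false, so it has no proof at full strength: on a noiseless problem satisfying all its assumptions, AFBO stays forever at a non-stationary point. We then give a short, self-contained proof of a corrected theorem, with delays in both loops, variable step sizes and unequal local work. The corrected bound has one additional term, of order at most the lower-level heterogeneity $\sigma_g$, and this order is attained. The proof applies the descent lemma to a single smooth potential and needs no second-order estimate of the lower-level solution map.

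## 1 INTRODUCTION

In federated learning (FL), a server trains a model from messages computed by clients on private data. To avoid waiting for slow clients, it can store each client's last message and reuse it until a new one arrives.

In bilevel optimization (BO), the objective depends on the minimizer $y^*(x)$ of a second problem. A gradient method must track this moving minimizer, and controlling the tracking error takes up most of the standard convergence proof.

Federated bilevel optimization (FBO) combines the two settings. The paper *Anarchic Federated Bilevel Optimization*, cited below as [AFBO], reuses stored messages in both loops. Its Theorem 1 asserts convergence with linear speedup on heterogeneous data. We determine how much of that assertion survives and how simply it can be proved.

**Our contributions.** We do not prove Theorem 1 of [AFBO] as stated, because it is false. We establish the following instead.

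- We give a counterexample that works for all step sizes, participation patterns and truncation levels (Theorem 1).
- We prove a corrected bound under the same assumptions (Theorem 2). The proof consists of two applications of the descent lemma and one counting argument. It uses no lemma from [AFBO] or from the bilevel literature.
- We show that the additional error term has worst-case order exactly $\sigma_g$, and that none of our step-size conditions can be deleted (Propositions 1 and 2, with Theorem 1).

Section 2 discusses earlier work and Section 3 describes the algorithm. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 RELATED WORK

### 2.1 FEDERATED LEARNING

Single-level methods that average stored updates were analyzed by Gu et al. (2021), H. Yang et al. (2022) and Wang et al. (2024). Gu et al. already obtain noise terms governed by an average delay. Our treatment of staleness adapts the virtual iterates of Mania et al. (2017), Stich & Karimireddy (2020) and Mishchenko et al. (2022). In our version, all the noise that a message will ever inject is charged at its first use.

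### 2.2 BILEVEL OPTIMIZATION

The randomized Neumann estimator and the basic Lipschitz estimates are due to Ghadimi & Wang (2018). Chen et al. (2021) obtained the $\mathcal O(1/\sqrt T)$ rate for alternating SGD with the potential $\Phi(x)+c\|y-y^*(x)\|^2$. Their argument needs a Lipschitz bound on the Jacobian of $y^*$, a Taylor expansion of $y^*$, an auxiliary balancing parameter and a bounded second moment of the estimator. Shen & Chen (2022) remove the moment bound but retain the smoothness of $y^*$. Neither analysis has delays.

We avoid these steps by measuring the lower-level error in function value. This idea is not ours. J. Yang et al. (2022) use it for stochastic minimax problems and observe that it avoids smoothness of $y^*$. Value gaps also occur in the bilevel analyses of Huang (2023), Jiang et al. (2025) and, in continuous time, Lee et al. (2026). We use the fact that such a potential has a globally Lipschitz gradient, so that virtual iterates apply directly to both loops.

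### 2.3 FEDERATED BILEVEL OPTIMIZATION

The closest synchronous result is FedMBO (Huang et al., 2023), which follows the argument of Chen et al. (2021), as does [AFBO]. FedMBO and FedNest (Tarzanagh et al., 2022) combine Hessian information across clients, whereas AFBO averages purely local hyper-gradients. Such averaging is known to be biased; see, for example, Chen et al. (2022). We turn this observation into a counterexample and bound the bias sharply in $\sigma_g$.

## 3 ANARCHIC FEDERATED BILEVEL OPTIMIZATION

### 3.1 SYSTEM SETTING AND PROBLEM FORMULATION

Client $i$ holds losses $f_i,g_i$ on $\mathbb R^p\times\mathbb R^q$. With $f=\frac1m\sum_i f_i$ and $g=\frac1m\sum_i g_i$, the task is to minimize
$$\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).$$
Write $J=\nabla^2_{xy}g$ and $A=\nabla^2_{yy}g$, and define $J_i,A_i$ in the same way from $g_i$. Implicit differentiation gives
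$$\nabla\Phi(x)=\big(\nabla_xf-JA^{-1}\nabla_yf\big)(x,y^*(x)).$$

### 3.2 ALGORITHM DESIGN OF AFBO

Clients send two kinds of messages. Each is evaluated at a point $z=(x',y')$ made of iterates that the server has already produced.

An *inner message* is the average of $E\ge1$ independent samples of $\nabla_yg_i(z)$, where $E$ may vary from message to message. This is the meaning of "local iterations" in Appendix A.6 of [AFBO].

An *outer message* is
$$H_i(z)=\widehat{\nabla_xf_i}-\widehat J_i\,\frac N\ell\prod_{k=1}^{N_i}\Big(I-\frac{\widehat A_{i,k}}{\ell}\Big)\widehat{\nabla_yf_i},\tag{1}$$
where hats denote independent samples at $z$, and $\ell$ is the smoothness constant of $g_i$. The source leaves the law of $N_i$ unspecified. We take it uniform on $\{0,\dots,N-1\}$, as in Huang et al. (2023); our counterexamples do not depend on this choice. The mean of (1) is
$$h_i=\nabla_xf_i-J_iP_N(A_i)\nabla_yf_i,\qquad P_N(A)=\frac1\ell\sum_{k=0}^{N-1}(I-A/\ell)^k .$$

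### 3.3 PROCEDURE OF AFBO

Number the inner steps consecutively over the whole run. Round $t\in\{0,\dots,T-1\}$ consists of a block $I_t$ of $K^t\ge1$ inner steps, followed by one outer step:
$$y_{n+1}=y_n-\frac{\beta_n}m\sum_i(\text{stored inner message of client }i),\qquad n\in I_t,$$
$$x^{t+1}=x^t-\frac{\eta_t}m\sum_i(\text{stored outer message of client }i).$$
Every client supplies a message for the first step of each kind, and a message stays in use until it is replaced.

Let $y^t$ and $y^{t+1}$ be the inner iterates at the start and end of round $t$. The *iterates of round $t$* are $x^t$, the $y_n$ with $n\in I_t$, and $y^{t+1}$. The counters $\tau_i^t$ and $\rho_i^n$ record how many times client $i$'s stored outer and inner messages have been used before.

As in the bound of [AFBO], the schedule (step sizes, batch sizes, evaluation times and arrival times) is deterministic. A random schedule independent of the samples is covered by conditioning.

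## 4 CONVERGENCE ANALYSIS OF AFBO

### 4.1 DEFINITIONS AND ASSUMPTIONS

We keep the six assumptions of [AFBO], abbreviating $\ell=l_{g,1}$ and $\mu=\mu_g$. Matrix norms are operator norms.

**Assumption 1.** The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ have Lipschitz constants $l_{f,0},l_{f,1},\ell,l_{g,2}$.

**Assumption 2.** Each $g_i(x,\cdot)$ is $\mu$-strongly convex.

**Assumptions 3 and 4.** Samples of $\nabla f_i,\nabla g_i,\nabla^2g_i$ are unbiased, with mean squared errors at most $\sigma_f^2,\sigma_{g,1}^2,\sigma_{g,2}^2$.

**Assumption 5.** For every $z$, $\frac1m\sum_i\|\nabla g_i(z)-\nabla g(z)\|^2\le\sigma_g^2$.

**Assumption 6.** There are integers $\tau,\rho\ge1$ with two properties. Every message used in round $t$ was evaluated at iterates of rounds $t-\tau+1,\dots,t$. Every inner message used at step $n$ was evaluated at some $y_{n'}$ with $n-\rho<n'\le n$.

The participation bounds $\tau_M,\rho_M$ of [AFBO] give Assumption 6 with $\rho=\rho_M+1$ and $\tau=\max\{\tau_M,\rho_M\}+1$. We suppose $\inf\Phi>-\infty$, since otherwise the bounds are vacuous. Put
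$$\kappa=\frac\ell\mu,\qquad M=(1+\kappa)\Big(l_{f,1}+\frac{l_{f,0}l_{g,2}}\mu\Big),\qquad L=\kappa M,\qquad\Lambda=\sum_t\eta_t .$$
Thus $\kappa$ and $M$ are the source's $L_y$ and $M_f$. Our potential and initial gap are
$$V(x,y)=\Phi(x)+\frac M\ell\big[g(x,y)-g(x,y^*(x))\big],\qquad\Delta=V(x^0,y^0)-\inf\Phi .$$

The *weight* $w_j$ of a message $j$ is $1/m$ times the sum of the step sizes of the steps that use it. Let $\sigma_H^2$ bound the variance of (1), let $E_j$ be the batch size of an inner message $j$, and set
$$S_x=\sigma_H^2\sum_{j\text{ outer}}w_j^2,\qquad S_y=\sigma_{g,1}^2\sum_{j\text{ inner}}\frac{w_j^2}{E_j}.$$
Finally, the bias is measured by
$$\bar b=\kappa l_{f,0}(1-1/\kappa)^N+\Gamma,\qquad
\Gamma=\sup_x\Big\|\frac1m\sum_i\big[(JA^{-1}-J_iA_i^{-1})\nabla_yf_i\big](x,y^*(x))\Big\| .$$

### 4.2 MAIN RESULTS

Theorem 1 of [AFBO] assumes
$$\eta_t\le\min\{a_1,\,T/(2\ell a_2)\},\qquad\beta_n<a_2\eta_t/T\quad(n\in I_t).\tag{2}$$
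Its conclusion implies
$$\frac1T\sum_t\mathbb E\|\nabla\Phi(x^t)\|^2\le\frac{2(W^0-\inf\Phi)}\Lambda+b^2+\frac C{m\Lambda}\sum_t\Big[\frac{\sigma_g^2+\sigma_{g,1}^2}{E^t}\sum_{n\in I_t}\beta_n^2+\eta_t^2+\frac{\eta_t^2}m\sum_i\tau_i^t\Big].\tag{3}$$
Here $W^0=\Phi(x^0)+\frac M\kappa\|y^0-y^*(x^0)\|^2$, $b=\kappa l_{f,1}(1-1/\kappa)^N$ and $1/E^t\le K^t$. The positive constants $a_1$, $a_2\ge5L/\mu$ and $C$ depend only on the constants in Assumptions 1–4 and on a free parameter, which we fix. Our counterexamples work whatever their values.

**Theorem 1 (the original statement is false).** *For every even $m$ and every $\sigma_g\in(0,\frac12]$, there is a noiseless problem with $p=q=1$ that satisfies Assumptions 1–5 with $\mu=1$, $\ell=3$ and $l_{f,0}=l_{f,1}=l_{g,2}=2$, and has the following property. Started at the origin, under any schedule, AFBO satisfies*
$$\|\nabla\Phi(x^t)\|^2=\sigma_g/8\quad\text{for all }t.$$
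*Consequently, Theorem 1 and Corollary 1 of [AFBO] are false.*

**Theorem 2 (corrected theorem).** *Under Assumptions 1–6, suppose that for all $t$ and $n$,*
$$5L\eta_t\le\mu\sum_{n\in I_t}\beta_n\le\frac1{6\tau},\qquad\beta_n\le\frac1{3\rho\ell}.\tag{4}$$
*Then*
$$\frac1\Lambda\sum_t\eta_t\,\mathbb E\|\nabla\Phi(x^t)\|^2\le\frac{2\Delta+8MS_y+25LS_x}\Lambda+2\bar b^2.\tag{5}$$

The next proposition expresses $\Gamma$ and $\sigma_H$ through the constants in the assumptions.

**Proposition 1.** *Under Assumptions 1–5:*

*(a) $\Gamma^2\le2\kappa^2l_{f,0}^2\,l_{g,2}\,\sigma_g/\mu^2$.*

*(b) With $\nu=(1-1/\kappa)^2+\sigma_{g,2}^2/\ell^2$, one may take*
$$\sigma_H^2=2(l_{f,0}^2+\sigma_f^2)\Big[1+\Big(1+\frac{\sigma_{g,2}^2}{\ell^2}\Big)N\sum_{k<N}\nu^k\Big].$$
*If the client instead averages (1) over $N_i=0,\dots,N-1$, the mean is unchanged and $N\sum_{k<N}\nu^k$ may be replaced by $(\sum_{k<N}\nu^{k/2})^2$.*

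**Corollary 1.** *Under Assumptions 1–6, let $T\ge2$, $K^t=K$, $N=\lceil\kappa\log T\rceil$, and*
$$\eta_t=\eta=\min\Big\{\sqrt{\frac mT},\ \frac1{30\tau L},\ \frac K{15\rho\kappa L}\Big\},\qquad\beta_n=\frac{5L\eta}{\mu K}.$$
*Let $\bar\tau$ be the average of $\tau_i^t$ over $i$ and $t$. Let $R$ be the average of $(1+2\rho_i^n)/E_i^n$ over $i$ and $n$, where $E_i^n$ is the batch size of the stored message. Then*
$$\frac1T\sum_t\mathbb E\|\nabla\Phi(x^t)\|^2\le\frac{2\Delta}{\eta T}+\frac\eta m\Big[\frac{200ML^2\sigma_{g,1}^2R}{\mu^2K}+25L\sigma_H^2(1+2\bar\tau)\Big]+\frac{4\kappa^2l_{f,0}^2}{T^2}+4\Gamma^2 .$$
*For fixed problem constants and delay bounds, this is $\mathcal O\big((1+\sigma_H^2)/\sqrt{mT}+1/T\big)+4\Gamma^2$.*

**Remark (the rate).** Enlarging $\ell$ preserves Assumption 1 and makes $\nu<1$. Then $\sigma_H^2=\mathcal O(\log T)$ for (1), and $\sigma_H^2=\mathcal O(1)$ for the averaged estimator. We have $\Gamma=0$ whenever the clients share $J_i$ and $A_i$, however much the $f_i$ differ. In that case the advertised linear speedup holds, up to a logarithm for (1) and without it for the averaged estimator. In general, Theorem 1 and Proposition 1(a) show that the worst-case error floor is $\Theta(\sigma_g)$ as $\sigma_g\to0$.

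**Remark (comparison with the original bound).** Apart from $\Gamma$, Corollary 1 has the five ingredients of (3): initial gap, inner noise, outer noise, average outer delay and truncation error. The coefficients differ.

- Our $\Delta$ is at most $\kappa(W^0-\inf\Phi)$, and our inner-noise term is at most $\kappa\rho/K$ times the source's. We do not claim that these factors are optimal.
- Our truncation term contains $l_{f,0}$ in place of $l_{f,1}$.
- The variance $\sigma_H^2$ replaces the source's two moment constants.

The step-size corrections are needed even without heterogeneity or sampling noise.

**Proposition 2.** *For identical clients with exact derivatives, (5) becomes false if any one of the three inequalities in (4) is deleted. It also becomes false if its left side is replaced by the unweighted average. In each case there is an example that satisfies (2) and violates (3) as well.*

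### 4.3 SKETCH OF PROOF

This subsection sets up the proof of Theorem 2 and states its three lemmas, all under the hypotheses of that theorem.

Write each message $j$ as its mean at its evaluation point plus a noise $\varepsilon_j$. Condition on all messages first used before a given step. The noises first used at that step are then independent and centered. In particular, distinct noises of the same kind are orthogonal in $L^2$.

Let $u_t$ and $v_n$ be the client averages of the means of the stored outer and inner messages. Starting from $(x^0,y^0)$, define *virtual iterates*
$$\tilde x^{t+1}=\tilde x^t-\eta_tu_t-\sum_{\substack{j\text{ outer,}\\\text{first used at }t}}w_j\varepsilon_j,\qquad
\tilde y_{n+1}=\tilde y_n-\beta_nv_n-\sum_{\substack{j\text{ inner,}\\\text{first used at }n}}w_j\varepsilon_j .\tag{6}$$
Under the conditioning above, the current virtual point and the direction $u_t$ or $v_n$ are fixed. So (6) is SGD with fresh noise and a perturbed direction.

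Three quantities measure the perturbation. Each is the maximum of $\mathbb E\|a-a'\|^2$ over pairs $a,a'$ of real or virtual iterates in a window, with negative indices omitted:

- $X_t$ for the $x$-iterates of rounds $t-\tau+1,\dots,t$;
- $Y_t$ for the $y$-iterates of the same rounds;
- $Z_n$ for the $y$-iterates with indices $n-\rho+1,\dots,n$.

Also put
$$e_t=\min_{n\in I_t}\mathbb E\|\tilde y_n-y^*(\tilde x^t)\|^2,\qquad U_t=\eta_t\mathbb E\|u_t\|^2,\qquad Q_t=\sum_{n\in I_t}\beta_n\mathbb E\|v_n\|^2,$$
with totals $U=\sum_tU_t$ and $Q=\sum_tQ_t$. Let $S_x^t,S_y^t$ be the parts of $S_x,S_y$ coming from messages first used in round $t$.

**Lemma 1 (outer step).**
$$\begin{aligned}2\,\mathbb E[V(\tilde x^{t+1},\tilde y^{t+1})-V(\tilde x^t,\tilde y^{t+1})]\le{}&-\eta_t\mathbb E\|\nabla\Phi(x^t)\|^2+2\bar b^2\eta_t+5M^2\eta_te_t\\&-\tfrac25U_t+3LS_x^t+\frac{16L}{3\tau}X_t+\frac{4M}{3\kappa\tau}Y_t .\end{aligned}$$

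**Lemma 2 (inner loop).**
$$2\,\mathbb E[V(\tilde x^t,\tilde y^{t+1})-V(\tilde x^t,\tilde y^t)]\le-5M^2\eta_te_t-\frac{2M}{3\ell}Q_t+MS_y^t+\frac L{6\tau}X_t+\frac M{3\rho}\sum_{n\in I_t}Z_n .$$

**Lemma 3 (staleness).**
$$\frac1\tau\sum_tX_t\le\frac U{15L}+4S_x,\qquad\frac1\tau\sum_tY_t\le\frac Q{3\mu}+4S_y,\qquad\frac1\rho\sum_nZ_n\le\frac{2Q}{3\ell}+4S_y .$$

When Lemmas 1 and 2 are added, the tracking error $e_t$ cancels and $V$ telescopes. By Lemma 3, the negative terms absorb the staleness up to multiples of $S_x$ and $S_y$.

## 5 COUNTEREXAMPLES

All examples have $p=q=1$, exact derivatives and batch size one.

### 5.1 HETEROGENEOUS CLIENTS: PROOF OF THEOREM 1

Let $\theta=\sqrt{2\sigma_g}\le1$ and $s(x,y)=\theta^3\sin(x/\theta)\sin(y/\theta)$. Split the clients into two equal groups, with
$$(f_i,g_i)=(0,\ y^2-s(x,y))\qquad\text{and}\qquad(f_i,g_i)=(2\sin y,\ y^2).$$

The Hessian of $s$ has the fixed eigenvectors $(1,\pm1)$, with eigenvalues $\pm\theta\cos((x\pm y)/\theta)$. It therefore has norm at most $1$ and is $2$-Lipschitz. Moreover,
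$$\|\nabla g_i-\nabla g\|=\tfrac12\|\nabla s\|\le\theta^2/2=\sigma_g .$$
This verifies Assumptions 1–5.

At the origin, every inner message is zero. Every outer message is zero too: $\nabla_xf_i=0$ for all clients, $\nabla_yf_i=0$ in the first group, and $J_i=0$ in the second. Hence the algorithm never moves.

However, $y^*(0)=0$, and at the origin $J=-\theta/2$, $A=2$ and $\nabla_yf=1$. Thus $\Phi'(0)=\theta/4$, whose square is $\sigma_g/8$.

Now take full participation, $K^t=1$, $\eta_t=\sqrt{m/T}$, $\beta_n=a_2\eta_t/(2T)$ and $N=\lceil\kappa\log T\rceil$. For large $T$, these choices satisfy (2) and the conditions of Corollary 1 of [AFBO]. Since $W^0=0$ and $\Phi\ge-1$, the right side of (3) tends to zero, as does the bound in that corollary. The left side stays equal to $\sigma_g/8$. ∎

The faulty step is in Section 3.2 of [AFBO], where $\nabla\Phi$ is identified with the average of the local hyper-gradients.

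### 5.2 IDENTICAL CLIENTS: PROOF OF PROPOSITION 2

In each example, the right sides of (3) and (5) tend to zero while the unweighted average of $|\Phi'(x^t)|^2$ does not. In the first three, $\eta_t$ is constant, so the weighted and unweighted averages agree.

For the first two examples, let
$$g_i=\tfrac12(y-x)^2,\qquad f_i=\int_0^y\max\{0,1-|r|\}\,dr,$$
with the valid constants $\ell=2$ and $\mu=1/12$. Start at $(0,2)$, take $\eta_t=T^{-1/2}$ and $N=\lceil\kappa\log T\rceil$, and let $T\to\infty$. Here $\Phi'(0)=1$, while outer messages vanish wherever $|y|\ge1$.

*Inner steps too small.* Use no delays, $K^t=1$ and any $\beta_n<a_2\eta_t/T$. For large $T$, induction gives $x^t=0$ and $y^t\ge2(1-a_2T^{-1/2})\ge1$. The average is $1$. Only the first inequality of (4) fails.

*Inner steps too large for the delay.* Take $K^t=d$ and $\beta_n=2/d$, with $d$ large enough for (2). Refresh outer messages in every round, and inner messages only at the start of each round, so that $\tau=1$ and $\rho=d$. Then $y^{t+1}=-y^t$ and $x^t=0$, so the average is $1$. Only the last inequality of (4) fails.

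For the other two examples, let $g_i=y^2/2$ and $\ell=\mu=N=1$. Let $f_i$ be the Huber function of $x$, whose derivative is $\max\{-1,\min\{x,1\}\}$. Start with $y^0=0$, so that $y$ never moves. Choose $\sum_{n\in I_t}\beta_n=5L\eta_t$, split into enough steps to satisfy (2) and the last inequality of (4).

*Outer steps too large for the delay.* Fix an integer $d\ge2/a_1$. Take $\eta_t=2/d$ and $x^0=1$, and refresh outer messages every $d$ rounds. The iterate moves linearly from $1$ to $-1$ and back, forever. When $d$ divides $T$, the average is
$$\frac1d\sum_{k<d}(1-2k/d)^2=\frac13+\frac2{3d^2}.$$
Both right sides are $\mathcal O(1/T+1/m)$, and we let $m,T\to\infty$. Only the middle inequality of (4) fails.

*Unweighted average.* Refresh all messages at every step. Take $x^0=2$ and $T$ large and even, with $\eta_t=1/T$ for $t<T/2$ and $\eta_t=T^{-1/2}$ afterwards. Then (4) holds. Since $x^t\ge1$ for $t<T/2$, the unweighted average is at least $1/2$. Both right sides are $\mathcal O(T^{-1/2})$, because $\Lambda\ge\sqrt T/2$ and $\sum_t\eta_t^2\le1$. ∎

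## 6 CONCLUSION

The original guarantee for AFBO cannot be proved, because local hyper-gradients leave an error of worst-case order $\sigma_g$ and the stated step-size conditions are insufficient. With these points and the averaging corrected, convergence follows from the usual SGD argument applied to one smooth potential. Our analysis does not cover arrival times that depend on the samples, or clients that move their local iterate within a batch.

## REFERENCES

[AFBO] *Anarchic Federated Bilevel Optimization.* Manuscript.

T. Chen, Y. Sun and W. Yin (2021). Tighter analysis of alternating stochastic gradient method for stochastic nested problems. arXiv:2106.13781.

X. Chen, M. Huang and S. Ma (2022). Decentralized bilevel optimization. arXiv:2206.05670.

S. Ghadimi and M. Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.

X. Gu, K. Huang, J. Zhang and L. Huang (2021). Fast federated learning in the presence of arbitrary device unavailability. arXiv:2106.04159.

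F. Huang (2023). On momentum-based gradient methods for bilevel optimization with nonconvex lower-level. Preprint.

M. Huang, D. Zhang and K. Ji (2023). Achieving linear speedup in non-IID federated bilevel learning. arXiv:2302.05412.

L. Jiang, Q. Xiao, L. Chen and T. Chen (2025). Beyond value functions: single-loop bilevel optimization under flatness conditions. arXiv:2507.20400.

H. Lee, J. Kwon and D. Kwon (2026). Continuous-time analysis for minimax and bilevel problems. arXiv:2605.20898.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan (2017). Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization* 27.

K. Mishchenko, F. Bach, M. Even and B. Woodworth (2022). Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638.

H. Shen and T. Chen (2022). A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414.

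S. U. Stich and S. P. Karimireddy (2020). The error-feedback framework: SGD with delayed gradients. *Journal of Machine Learning Research* 21.

D. A. Tarzanagh, M. Li, C. Thrampoulidis and S. Oymak (2022). FedNest: federated bilevel, minimax, and compositional optimization. *ICML*.

X. Wang, Y. Sun, H.-T. Wai and J. Zhang (2024). Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv:2405.16966.

H. Yang, X. Zhang, P. Khanduri and J. Liu (2022). Anarchic federated learning. *ICML*.

J. Yang, A. Orvieto, A. Lucchi and N. He (2022). Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604.

## A PROOF OF THEOREMS AND LEMMAS

### A.1 USEFUL FACTS

We use the descent lemma in the following form. If $\nabla F$ is $c$-Lipschitz, $z$ and $d$ are fixed, and $\xi$ is centered, then
$$2\,\mathbb E[F(z-d-\xi)-F(z)]\le-2\langle\nabla F(z),d\rangle+c\|d\|^2+c\,\mathbb E\|\xi\|^2.\tag{7}$$

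**Lemma 4.** *Under Assumptions 1 and 2:*

*(a) The map $x\mapsto(x,y^*(x))$ is $\kappa$-Lipschitz.*

*(b) Each $h_i$ is $M$-Lipschitz, and $\nabla\Phi$ is $L$-Lipschitz.*

*(c) $\|\frac1m\sum_ih_i(x,y^*(x))-\nabla\Phi(x)\|\le\bar b$.*

*(d) $\nabla_xV$ is $3L$-Lipschitz in $x$, and $\|\nabla_xV(x,y)-\nabla\Phi(x)\|\le M\|y-y^*(x)\|$.*

*Proof.* (a) The derivative is $e\mapsto(e,-A^{-1}J^\top e)$. Its squared norm is
$$1+\|A^{-1}J^\top\|^2=\|A^{-1}[J^\top\ \ A]\|^2\le\kappa^2,$$
because $[J^\top\ \ A]$ is a block row of $\nabla^2g$.

(b) For $\mu I\preceq A,A'\preceq\ell I$, we have $\|P_N(A)\|\le1/\mu$ and
$$\|P_N(A)-P_N(A')\|\le\frac{\|A-A'\|}{\ell^2}\sum_{k\ge1}k(1-1/\kappa)^{k-1}=\frac{\|A-A'\|}{\mu^2}.$$
Varying one factor at a time, $h_i$ has Lipschitz constant at most
$$l_{f,1}+\frac{l_{g,2}l_{f,0}}\mu+\frac{\ell\, l_{g,2}l_{f,0}}{\mu^2}+\frac{\ell\, l_{f,1}}\mu=M.$$
The same computation applies to $f,g$ with $P_\infty(A)=A^{-1}$. Composing with (a) gives the claim for $\nabla\Phi$.

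(c) Since $A_i^{-1}-P_N(A_i)=A_i^{-1}(I-A_i/\ell)^N$, replacing $P_N(A_i)$ by $A_i^{-1}$ changes $h_i$ by at most $\kappa l_{f,0}(1-1/\kappa)^N$. The remaining difference is at most $\Gamma$ by definition.

(d) Since $\nabla_yg(x,y^*(x))=0$,
$$\nabla_xV(x,y)=\nabla\Phi(x)+\frac M\ell\big[\nabla_xg(x,y)-\nabla_xg(x,y^*(x))\big].$$
This gives the inequality, and the Lipschitz constant $L+M+\kappa M\le3L$. ∎

Messages have Lipschitz means and bounded variances. By induction, all real and virtual iterates therefore have finite second moments.

### A.2 PROOF OF LEMMA 1

Put $G=\nabla\Phi(x^t)$ and $G'=\nabla_xV(\tilde x^t,\tilde y^{t+1})$. By (7) and Lemma 4(d), the left side of the lemma is at most
$$-2\eta_t\mathbb E\langle G',u_t\rangle+3L\eta_tU_t+3LS_x^t .$$
Expanding $\|u_t-G\|^2$ and applying Young's inequality to $\langle G'-G,u_t\rangle$ gives
$$-2\langle G',u_t\rangle\le-\|G\|^2-\tfrac12\|u_t\|^2+\|u_t-G\|^2+2\|G'-G\|^2 .$$

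Write $|\cdot|$ for the $L^2$ norm. Passing through the iterate that attains $e_t$, every real or virtual $y$-iterate $y'$ of the last $\tau$ rounds satisfies
$$|y'-y^*(\tilde x^t)|\le\sqrt{Y_t}+\sqrt{e_t}.$$
Compare each stored mean with $h_i(\tilde x^t,y^*(\tilde x^t))$, and compare $G$ and $G'$ with $\nabla\Phi(\tilde x^t)$. Lemma 4(b)–(d) and $M\le L$ give
$$|u_t-G|\le\bar b+\delta,\qquad|G'-G|\le\delta,\qquad\text{where }\delta=M\sqrt{e_t}+2L\sqrt{X_t}+M\sqrt{Y_t}.$$
By Cauchy–Schwarz with $\frac15+\frac1{40}+\frac1{40}=\frac14$,
$$|u_t-G|^2+2|G'-G|^2\le2\bar b^2+4\delta^2\le2\bar b^2+5M^2e_t+160L^2X_t+40M^2Y_t .$$
Substitute this bound, and use $\eta_t\le1/(30\tau L)$, which follows from (4), in the coefficients of $U_t$, $X_t$ and $Y_t$. ∎

### A.3 PROOF OF LEMMA 2

For $n\in I_t$, put $r_n=\nabla_yg(\tilde x^t,\tilde y_n)$. The gradient $\nabla_yV=\frac M\ell\nabla_yg$ is $M$-Lipschitz. Sum (7) over $I_t$ and use $-2\langle r,v\rangle=-\|r\|^2-\|v\|^2+\|v-r\|^2$. The left side of the lemma is then at most
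$$\frac M\ell\sum_{n\in I_t}\beta_n\,\mathbb E\Big[-\|r_n\|^2-(1-\ell\beta_n)\|v_n\|^2+\|v_n-r_n\|^2\Big]+MS_y^t .$$

Strong convexity gives $\mathbb E\|r_n\|^2\ge\mu^2e_t$. Smoothness of the $g_i$, Jensen's inequality and Assumption 6 give $\mathbb E\|v_n-r_n\|^2\le\ell^2(X_t+Z_n)$. The lemma follows, because (4) implies
$$\frac{M\mu^2}\ell\sum_{n\in I_t}\beta_n\ge5M^2\eta_t,\qquad1-\ell\beta_n\ge\frac23,\qquad M\ell\sum_{n\in I_t}\beta_n\le\frac L{6\tau},\qquad M\ell\beta_n\le\frac M{3\rho}.\qquad∎$$

### A.4 PROOF OF LEMMA 3

Both $x^s$ and $\tilde x^s$ have the form
$$x^0-\sum_{r<s}\eta_ru_r-\sum_jc_j\varepsilon_j,\qquad\text{with deterministic }c_j\in[0,w_j].$$
In both cases, $c_j=w_j$ if all uses of $j$ precede round $s$, and $c_j=0$ if none does.

The uses of a message are consecutive. So when two iterates in the window $\mathcal R_t=\{t-\tau+1,\dots,t\}$ are subtracted, only noises of messages used in $\mathcal R_t$ remain. Their coefficients have absolute value at most $w_j$.

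By (4), the outer step sizes in $\mathcal R_t$ sum to at most $1/(30L)$. Cauchy–Schwarz and orthogonality of the noises give
$$X_t\le\frac2{30L}\sum_{s\in\mathcal R_t}U_s+2\sigma_H^2\sum_{j\text{ outer, used in }\mathcal R_t}w_j^2 .$$
Each round lies in at most $\tau$ windows. Each message is used in at most $\tau$ consecutive rounds, so it meets at most $2\tau$ windows. Summing over $t$ proves the first bound.

The $y$-iterates have the same representation with $\beta_n$, $v_n$ and the inner noises, so the same argument applies to them.

- For $Y_t$, the inner step sizes in a window sum to at most $1/(6\mu)$. The two counts are again $\tau$ and $2\tau$.
- For $Z_n$, the window consists of steps $n-\rho+1,\dots,n$, whose step sizes sum to at most $1/(3\ell)$. An inner message is used in at most $\rho$ consecutive steps, so the counts are $\rho$ and $2\rho$. ∎

### A.5 PROOF OF THEOREM 2 AND COROLLARY 1

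Add Lemmas 1 and 2, sum over $t$, and use $V\ge\inf\Phi$. Inserting Lemma 3 gives
$$\begin{aligned}\sum_t\eta_t\mathbb E\|\nabla\Phi(x^t)\|^2\le{}&2\Delta+2\bar b^2\Lambda+3LS_x+MS_y-\frac25U-\frac{2M}{3\ell}Q\\&+\frac{11L}2\Big(\frac U{15L}+4S_x\Big)+\frac{4M}{3\kappa}\Big(\frac Q{3\mu}+4S_y\Big)+\frac M3\Big(\frac{2Q}{3\ell}+4S_y\Big).\end{aligned}$$
The coefficient of $U$ is $\frac{11}{30}-\frac25<0$, and that of $Q$ is $\frac M\ell(\frac49+\frac29-\frac23)=0$. The coefficient of $S_x$ is $25L$, and that of $S_y$ is at most $(1+\frac{16}3+\frac43)M<8M$. This proves (5). ∎

The step sizes of Corollary 1 satisfy (4). A message used $d$ times has counter values $0,\dots,d-1$, and $d^2=\sum_{k<d}(1+2k)$. Hence, with $\beta=5L\eta/(\mu K)$,
$$S_x=\frac{T\eta^2\sigma_H^2(1+2\bar\tau)}m,\qquad S_y=\frac{TK\beta^2\sigma_{g,1}^2R}m .$$
Substitute these into (5) and use $(1-1/\kappa)^N\le1/T$. ∎

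### A.6 PROOF OF PROPOSITION 1

(a) We use the classical argument behind Landau's inequality between derivatives. Fix $z=(x,y^*(x))$ and a unit vector $e\in\mathbb R^p$. Let $d=(e,-A^{-1}J^\top e)$, so that $\|d\|\le\kappa$ by the proof of Lemma 4(a). Define
$$\psi_i(s)=\nabla_yg_i(z+sd)-\nabla_yg(z+sd).$$
Then $\psi_i'(0)=J_i^\top e-A_iA^{-1}J^\top e$. Writing $\|\cdot\|_*$ for the root mean square over clients, we obtain
$$\Big|\Big\langle e,\frac1m\sum_i(JA^{-1}-J_iA_i^{-1})\nabla_yf_i\Big\rangle\Big|=\Big|\frac1m\sum_i\langle A_i^{-1}\psi_i'(0),\nabla_yf_i\rangle\Big|\le\frac{l_{f,0}}\mu\|\psi'(0)\|_* .$$

Assumption 5 gives $\|\psi(s)\|_*\le\sigma_g$. Subtracting the client average does not increase $\|\cdot\|_*$, so $\psi'$ is $l_{g,2}\kappa^2$-Lipschitz in this norm. Taylor's formula for $\psi(s)-\psi(-s)$ yields
$$\|\psi'(0)\|_*\le\inf_{s>0}\Big(\frac{\sigma_g}s+\frac{l_{g,2}\kappa^2s}2\Big)=\kappa\sqrt{2l_{g,2}\sigma_g}.$$
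Taking the supremum over $e$ and $x$ proves (a).

(b) For a fixed vector $v$, unbiasedness gives
$$\mathbb E\|(I-\widehat A_{i,k}/\ell)v\|^2\le\nu\|v\|^2,\qquad\mathbb E\|\widehat J_iv\|^2\le(\ell^2+\sigma_{g,2}^2)\|v\|^2 .$$
Each sampled partial gradient of $f_i$ has second moment at most $l_{f,0}^2+\sigma_f^2$. By independence, given $N_i=k$, the second term of (1) has second moment at most
$$N^2\nu^k(1+\sigma_{g,2}^2/\ell^2)(l_{f,0}^2+\sigma_f^2).$$
Average over $k$, apply $\|a-a'\|^2\le2\|a\|^2+2\|a'\|^2$, and bound the variance by the second moment. For the averaged estimator, use Minkowski's inequality over $k$ in place of averaging the second moments. ∎
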